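# Finite skip under LCFS: Sharp limits on comparing multiserver systems to the M/G/1

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grosof, Harchol-Balter and Scheller-Wolf proved that, when expected remaining sizes are bounded, every work-conserving finite-skip (WCFS) queue has mean response time within an additive constant of the M/G/1/FCFS. They asked what happens when finite skip is defined relative to another service ordering. We answer this for preemptive last-come first-served (LCFS), where even the heavy-traffic limit is lost. With a front of $n$ jobs, mean response time is at most $n/\rho$ times that of the M/G/1/LCFS. For every $n\ge2$, the heavy-traffic ratio can be arbitrarily close to $n$ or to $0$.

The failure also occurs in the ordinary M/G/k. Suppose that job size $S$ has finite variance and that its expected remaining size tends to $m_\infty\in[0,\infty]$ with age. As $\rho\to1$ and then $k\to\infty$, the ratio tends to $E[S^2]/(2E[S]\,m_\infty)$. For deterministic sizes and large $k$, the mean number of waiting jobs is $\Theta(\sqrt k/(1-\rho))$ whenever $1-\rho=O(1/\sqrt k)$. In the Halfin–Whitt regime, mean delay therefore does not vanish relative to the service time.

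## 1 Introduction

The following three queues have total capacity 1, and all give immediate service to each arrival.

- **M/G/1/LCFS:** One server works on the newest job.
- **Random-insertion M/G/k:** Servers of speed $1/k$ work on the first $k$ jobs of a list. Each arrival is inserted at a uniformly random position among the first $k$.
- **M/G/k/LCFS:** Servers of speed $1/k$ work on the $k$ newest jobs.

The first two are symmetric queues in the sense of Kelly [2]. Their mean response times depend on the job size $S$ only through its mean, and both satisfy $(1-\rho)E[T]\to E[S]$ as the load $\rho$ tends to 1.

One might expect the third to agree. Grosof, Harchol-Balter and Scheller-Wolf [1] study systems that serve only the $n$ oldest jobs and run at full capacity whenever $n$ jobs are present. Under a bound on expected remaining sizes, all of these WCFS systems stay within an additive constant of the M/G/1/FCFS. The conclusion of [1] proposes to replace arrival order by another base ordering, and to compare with the M/G/1 under that ordering. The M/G/k/LCFS is among the simplest instances of this proposal.

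> *Does a finite-skip system inherit the heavy-traffic behavior of its base ordering?*

For LCFS it does not. Let $R$ be the ratio of a model's mean response time to that of the M/G/1/LCFS. Let $S_e$ be the excess of $S$, so $E[S_e]=E[S^2]/(2E[S])$. For every LCFS-WCFS model with front size $n$, we prove

$$\frac{E[S_e]}{\mathrm{rem}_{\sup}}\le R\le\frac n\rho ,$$

where $\mathrm{rem}_{\sup}$ is the largest expected remaining size. Neither bound can be improved in heavy traffic.

In the M/G/k/LCFS, the reason is that the preempted job is always the oldest one in service. With many servers and finite $\mathrm{rem}_{\sup}$, the waiting jobs have ages near the $1-k^{-1/2}$ quantile of $S_e$. Their total work is fixed by a conservation law. Their number is therefore determined by the expected remaining size far in the tail.

Our contributions are as follows.

- We define the LCFS-WCFS class and three models in it. (Sections 2 and 3)
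- We prove sharp bounds for the whole class. (Theorem 1)
- We find the many-server heavy-traffic limit of the M/G/k/LCFS, for finite-variance sizes whose expected remaining size converges. When $\mathrm{rem}_{\sup}$ is finite, we also give bounds for $k$ and $\rho$ varying together. (Theorems 2 and 3)
- We show that deterministic sizes cost a factor $\Theta(\sqrt k)$. (Theorem 4)
- We show that the single-server limit already fails for the M/G/2. (Proposition 1)

## 2 The LCFS-WCFS Framework

### 2.1 LCFS-WCFS models

Jobs arrive in a Poisson process of rate $\lambda$, with i.i.d. size and class pairs $(S,C)$. Total capacity is 1, the load is $\rho=\lambda E[S]<1$, and service is preempt-resume. The scheduler sees classes and ages (service received), but not sizes or future arrivals.

The *front* consists of the $n$ newest jobs present, or all jobs if there are fewer. The other jobs form the *queue*. A model is *LCFS-WCFS* if it has the three properties of [1] with respect to this front:

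1. **Finite skip:** Only jobs in the front are served.
2. **Work conserving:** The total service rate is 1 whenever at least $n$ jobs are present.
3. **Non-idling:** The total service rate is bounded away from 0 whenever a job is present.

### 2.2 Expected remaining size

As in [1], let $\mathrm{rem}_{\sup}=\sup_{c,x}E[S-x\mid S>x,\,C=c]$. In models without classes, we write

$$m(x)=E[S-x\mid S>x],\qquad 0\le x<s_{\max}:=\operatorname{ess\,sup}S .$$

We often use the *limited view* of [1]. Given everything the scheduler has observed, each job present has expected remaining size at most $\mathrm{rem}_{\sup}$.

### 2.3 Work, Number, Response Time

Let $N$ and $W$ be the number of jobs and the remaining work in the system. Let $N_Q$ and $W_Q$ be the same quantities for the queue. Mean response time is $E[T]=E[N]/\lambda$.

For a general model, $E[N]$ is the long-run time average of $E[N(t)]$, starting empty. Our bounds hold for both its upper and lower limits. For the models of Section 3, it is the stationary mean.

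The M/G/1/LCFS has $E[N]=\rho/(1-\rho)$, so the *response time ratio* of a model is

$$R=\frac{(1-\rho)E[N]}{\rho}.$$

## 3 Important LCFS-WCFS Models

### 3.1 M/G/k/LCFS

The $k$ newest jobs are each served at rate $1/k$, so the model is LCFS-WCFS with $n=k$. We write $R_k$ for its ratio and define the *scaled queue length* $Q=(1-\rho)E[N_Q]$. On average $\rho k$ jobs are in service, so

$$R_k=(1-\rho)k+Q/\rho .$$

### 3.2 Sticky

Call a job *started* if its age is positive. A single server works on a started job in the front if there is one, and otherwise on the newest job. The front size $n$ is arbitrary, and no classes are used.

### 3.3 ShortFirst

Each job has class *short* or *long*, and $n=2$. A single server works on the newest short job in the front if there is one, and otherwise on the newest job.

Sticky and ShortFirst serve a front job at rate 1 whenever the system is nonempty, so both are LCFS-WCFS.

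## 4 Prior Work

### 4.1 Finite skip and other orderings

The WCFS framework and the rate-conservation identity (4) below come from [1]. Multiserver systems are known to match a single fast server in heavy traffic under several other orderings, given suitable conditions on job sizes. These include SRPT [3], monotonic rank policies such as M-Gittins [4], and Gittins [5]. The SRPT and Gittins results extend to multiserver jobs [6].

Preemptive LCFS is the rank policy with constant rank and newest-first tiebreaking [7], and these results do not cover it. Our elementary upper bounds, Theorem 1(a) and (2), use a tagged-job argument in the spirit of [3].

### 4.2 LCFS and foreground-background

Insensitivity of the M/G/1/LCFS is classical [2], and Limic [8] gives its heavy-traffic process limit. We know of no earlier heavy-traffic analysis of the M/G/k/LCFS with general sizes.

For broad classes of finite-variance sizes, Kamphorst and Zwart [9] show that the single-server foreground-background policy has mean response time of order $1/((1-\rho)m(x))$, where $P(S_e>x)=1-\rho$. Theorem 3 has the same form, with the tail probability $1-\rho$ replaced by roughly $k^{-1/2}$.

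### 4.3 Scaling $k$

In the Halfin–Whitt regime, $1-\rho=\beta/\sqrt k$ for a fixed $\beta>0$. FCFS delays are then of order $1/\sqrt k$ service times, both for exponential sizes [10] and for deterministic sizes [11]. Theorem 4 shows that with deterministic sizes, LCFS delays are of the order of a whole service time.

## 5 Theorems and Proofs

**Theorem 1 (Sharp bounds for the class).**

(a) Every LCFS-WCFS model with front size $n$ has $R\le n/\rho$. If $\mathrm{rem}_{\sup}<\infty$, it also has $R\ge E[S_e]/\mathrm{rem}_{\sup}$.

(b) For every $n\ge2$ and $\eta>0$, there is a hyperexponential $S$ for which Sticky has $\liminf_{\rho\to1}R\ge n-\eta$.

(c) For every $\theta\in(0,1)$ and $\eta>0$, there are two exponential classes with $E[S_e]/\mathrm{rem}_{\sup}\ge\theta$ for which ShortFirst has $\limsup_{\rho\to1}R\le\theta+\eta$.

The remaining results concern the M/G/k/LCFS.

**Theorem 2 (Many-server heavy traffic).** Suppose $E[S^2]<\infty$ and $m(x)\to m_\infty\in[0,\infty]$ as $x\uparrow s_{\max}$. Then

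$$\lim_{k\to\infty}\liminf_{\rho\to1}R_k=\lim_{k\to\infty}\limsup_{\rho\to1}R_k=\frac{E[S_e]}{m_\infty},$$

with the conventions $1/0=\infty$ and $1/\infty=0$.

For $m_\infty<\infty$, this follows from a stronger result. For large $k$, define two ages by

$$P(S_e>a_k)=10\sqrt{\frac{\log k}{k}},\qquad b_k=\inf\Big\{x:P(S>x)\le\frac1{\sqrt k\log^2k}\Big\}.$$

**Theorem 3 (Explicit bounds).** Fix $S$ with $\mathrm{rem}_{\sup}<\infty$. Let $k\to\infty$ and $\rho\to1$ in any way such that $(1-\rho)\sqrt{k\log k}\to0$. Then

$$\frac{E[S_e]-o(1)}{\sup_{a_k\le x<b_k}m(x)}\le Q\le\frac{E[S_e]+o(1)}{\inf_{a_k\le x<b_k}m(x)} .$$

In addition, $Q=O(\log^2k/m(a_k))$ and $Q=O(\sqrt k\log^{3/2}k)$.

Deterministic sizes attain the last bound up to the logarithmic factor.

**Theorem 4 (Deterministic sizes).** Let $S$ be deterministic. For every $\bar\beta>0$ there are constants $c,C,k_0>0$ such that, whenever $k\ge k_0$ and $0<1-\rho\le\bar\beta/\sqrt k$,

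$$\frac{c\sqrt k}{1-\rho}\le E[N_Q]\le\frac{C\sqrt k}{1-\rho}.$$

**Proposition 1 (Two servers).** For some hyperexponential $S$, $\limsup_{\rho\to1}R_2\le0.98$.

### 5.1 Proof of Theorem 1

**(a)** Fix a horizon $H$. Let $T_j$ and $F_j$ be the times that job $j$ spends before $H$ in the system and in the front, respectively.

While $j$ is in the queue, newer jobs are served at total rate 1. So $T_j-F_j$ is at most the work that arrives during the $T_j$ time units after $j$ arrives. Wald's identity gives $E[T_j]-E[F_j]\le\rho E[T_j]$. Summing over $j$ and using $\sum_jF_j\le nH$,

$$(1-\rho)E\int_0^HN(t)\,dt\le nH .$$

This proves $R\le n/\rho$.

For the lower bound, $E[W(t)]\le\mathrm{rem}_{\sup}E[N(t)]$ in the limited view. Also, $W(t)$ is at least the work in an M/G/1 with the same arrivals, whose mean tends to $\rho E[S_e]/(1-\rho)$.

**(b)** List the jobs present in arrival order. Under Sticky, any two started jobs are at least $n$ positions apart. Indeed, the newest job is started only when the front contains no started job. The job that completes is always the newest started job, so completions do not change the other gaps.

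Hence at most $N/n+1$ jobs are started. Unstarted jobs have mean size $E[S]$, and $W$ is the M/G/1 work, so

$$\frac{\rho E[S_e]}{1-\rho}\le E[S]E[N]+(\mathrm{rem}_{\sup}-E[S])\Big(\frac{E[N]}n+1\Big).$$

It follows that

$$\liminf_{\rho\to1}R\ge\frac{nE[S_e]}{\mathrm{rem}_{\sup}+(n-1)E[S]}.$$

Let $S$ be exponential with mean 1 with probability $p$, and exponential with mean $p^2$ otherwise. Then $\mathrm{rem}_{\sup}=1$, $E[S]\le2p$ and $E[S_e]\ge1/(1+p)$. The bound tends to $n$ as $p\to0$.

**(c)** Let long jobs have mean 1 and arrival rate $\rho\theta$. Let short jobs have mean $u<1$ and arrival rate $\rho(1-\theta)/u$. Then $\mathrm{rem}_{\sup}=1$ and $E[S_e]=\theta+(1-\theta)u$. The mean number of long jobs is at most $E[W]\le(\theta+u)/(1-\rho)$.

Tag a short job arriving at time 0. While it is present, the server works only on it or on newer jobs. Let $\zeta$ be the time of the second long arrival after 0. Until $\zeta$, the front contains the tagged job or a newer short job, so only short jobs are served.

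Let $\Theta$ be the M/M/1 busy period generated by the tagged job and later short jobs. It is independent of the long jobs, and

$$E[\Theta]\le u/\theta,\qquad E[\Theta^2]\le2u^2/\theta^3 .$$

The tagged job leaves by time $\Theta$ unless $\zeta<\Theta$. In that case, it leaves within a busy period started by two long jobs and at most $\Theta$ units of short work. Since $P(\zeta<\Theta\mid\Theta)\le\min\{\theta\Theta,(\theta\Theta)^2/2\}$, its mean response time is at most

$$E[\Theta]+\frac{2P(\zeta<\Theta)+E[\Theta;\zeta<\Theta]}{1-\rho}\le\frac u\theta+\frac{4u^2}{\theta^2(1-\rho)} .$$

Short jobs arrive at rate at most $1/u$. Little's law gives $\limsup_{\rho\to1}R\le\theta+u+4u/\theta^2$, and we take $u$ small. ∎

### 5.2 Outline of the proofs of Theorems 2–4

We describe the queue by the ages of its jobs. Lemma 1 shows that ages below $a_k$ are negligible. Lemma 2 shows that the queue holds about $E[S_e]/(1-\rho)$ work. Lemma 3 bounds the time needed to reach each age, which makes ages above $b_k$ negligible. Dividing the work by the expected remaining size then gives the number of jobs.

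From here on, we rescale so that **each server has speed 1 and $E[S]=1$**. This does not change $N$, and it makes $\lambda=\rho k$. We write

$$\varepsilon=1-\rho,\qquad\beta=\varepsilon\sqrt k,\qquad\mu=E[S_e],\qquad M=\mathrm{rem}_{\sup},\qquad h=10\sqrt{k\log k}.$$

Let $\bar F(x)=P(S>x)$ and $G(x)=P(S_e>x)=E[(S-x)^+]$, so that $G=m\bar F$. Let $a=a_k$, so that $G(a)=h/k$. If $M<\infty$, then $G(x)\le e^{-x/M}$, because $S_e$ has hazard rate $1/m$.

We assume $E[S^2]<\infty$ throughout. Constants $C$, and the meaning of "$k$ large", depend only on $S$ unless stated otherwise. For a Poisson variable $X$ with mean $\nu$, we use the standard bounds

$$P(X\ge\nu+t)\le e^{-t^2/(2(\nu+t))},\qquad P(X\le\nu-t)\le e^{-t^2/(2\nu)} .$$

### 5.3 Two systems

In both systems below, $I=(k-N)^+$ is the number of idle servers. We write $N^\infty\le N$ and $W^\infty\le W$ for the number and work in an infinite-server queue with the same arrivals.

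**The fresh system.** Older jobs never affect newer ones. So the jobs arriving after a tagged job form an M/G/k/LCFS started empty at time 0. The tagged job, which we do not count in $N$, is served exactly when $I(t)>0$.

Give the tagged job infinite size, and define:

- $T(x)$, the time at which it reaches age $x$;
- $\sigma$, the first time at which $N(t)=k$;
- $q(dx)$, the expected time it spends in the queue with age in $dx$.

Thus $q([0,x))=E[T(x)]-x$.

Let $A(t)$ be the work that has arrived by time $t$. Then $W(t)=A(t)-kt+\int_0^tI$. By Wald's identity, every integrable stopping time $\tau$ satisfies

$$\varepsilon kE[\tau]=E\int_0^\tau I(t)\,dt-E[W(\tau)].\tag{1}$$

Since $\int_0^{T(x)}I\le kx$, taking $\tau=\min\{T(x),t\}$ and letting $t\to\infty$ gives

$$E[T(x)]\le x/\varepsilon .\tag{2}$$

**The stationary system.** A job's trajectory depends only on its own size and on later arrivals. A two-sided Poisson process therefore defines a stationary system, which has finitely many jobs by (2). Averaging over arrivals gives

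$$E[N_Q]=\lambda\int\bar F\,dq,\qquad E[W_Q]=\lambda\int G\,dq .\tag{3}$$

Both are finite by (2). The jobs in service have mean number $\lambda$ and mean work $\lambda\mu$. Hence $E[I]=\varepsilon k$ and $E[W]=\lambda\mu+E[W_Q]$.

As in [1], we equate the mean rates of increase and decrease of $W^2$ [12]. This gives $2E[W(k-I)]=\lambda(2E[W]E[S]+E[S^2])$, that is,

$$\varepsilon kE[W]=\rho k\mu+E[WI].\tag{4}$$

Equivalently,

$$\varepsilon E[W_Q]=\rho\mu+\frac{E[(W-\lambda\mu)I]}k .\tag{5}$$

### 5.4 Lemma 1: Young jobs are rarely preempted

**Lemma 1.** For $k$ large and all $\rho<1$,

$$P(\sigma\le a)\le k^{-40},\qquad\varepsilon\lambda\,q([0,a))\le k^{-18}.$$

*Proof.* Markov's inequality gives $a\le\mu/G(a)\le\mu\sqrt k$.

Until time $\sigma$, the fresh system agrees with the infinite-server queue. For $t\le a$, $N^\infty(t)$ is Poisson with mean $\lambda(1-G(t))\le k-h$. The event $\sigma\le a$ requires an arrival before $a$ that finds $N^\infty\ge k-1$. Therefore

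$$P(\sigma\le a)\le ka\,e^{-(h-1)^2/(2k)}\le k^{-40}.$$

Let $B=T(a)-a$, which is zero unless $\sigma<a$. While the tagged job is in the queue, all $k$ servers work on newer jobs, so $kB\le A(T(a))$. Split this work at time $\sigma$ and apply Wald's identity:

$$kE[B]\le E[A(a);\sigma<a]+\rho k\big(E[B]+aP(\sigma<a)\big).$$

We have $\|A(a)\|_2=O(k^{3/2})$. By Cauchy–Schwarz, $\varepsilon kE[B]=O(k^{3/2})\,k^{-20}$, which proves the second claim. ∎

### 5.5 Lemma 2: Bounding $E[W_Q]$

**Lemma 2.** Suppose $M<\infty$ and $\beta\le1$. Then

$$\varepsilon E[W_Q]\ge\rho\mu-C\beta^{1/3}.$$

For $k$ large, also

$$\varepsilon E[W_Q]\le\mu+C(\beta^{1/3}+\varepsilon h+1/k).$$

*Proof.* We work in the stationary system. There $I\le(k-N^\infty)^+$ and $N^\infty$ is Poisson with mean $\lambda$, so $\|I\|_4\le(1+\sqrt2)\sqrt k$. Since $E[I]=\beta\sqrt k$, Hölder's inequality gives

$$\|I\|_2\le E[I]^{1/3}\|I\|_4^{2/3}\le2\beta^{1/3}\sqrt k .$$

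The variable $W^\infty$ has mean $\lambda\mu$ and variance $\lambda E[S^3]/3$. Hence

$$\big|E[(W^\infty-\lambda\mu)I]\big|\le C\beta^{1/3}k .$$

Together with (5) and $W\ge W^\infty$, this proves the lower bound.

For the upper bound, it remains to control $E[(W-W^\infty)I]$. Only jobs that have spent time in the queue contribute to $W-W^\infty$. Let $Z$ be the number of such jobs present. In the limited view,

$$E[(W-W^\infty)I]\le M\,E[ZI].$$

Consider the jobs that arrived in the last $a$ time units. Let $N_a$ count those still present in the infinite-server queue, and let $N'$ count those that have been in our queue. At least $N_a-N'$ of the jobs present have never been in the queue. So $Z\le k-N_a+N'$ whenever $I>0$.

The variable $N_a$ is Poisson, with $k-E[N_a]=\varepsilon k+\lambda G(a)\le2h$. Lemma 1 gives $E[N']\le\lambda ak^{-40}\le1/k$. Therefore

$$E[ZI]\le2h\,\varepsilon k+\sqrt k\,\|I\|_2+1 .$$

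Substituting these bounds in (5) completes the proof. ∎

### 5.6 Lemma 3: Bounding $E[T(x)]$

Bound (2) allows all $k$ servers to be idle whenever the tagged job is served. We now improve it by a factor of nearly $\sqrt k$. The difficulty is that the tagged job may wait for a very long time, so a union bound over its whole stay is useless. We instead count only the times at which the work is moderate.

Let $D=M\log k$, so that $G(D)\le1/k$.

**Lemma 3.** Suppose $M<\infty$, $\beta\le1$ and $k$ is large. Then for all $x>0$,

$$\varepsilon kE[T(x)]\le2h(x+D).$$

*Proof.* We apply (1) in the fresh system with $\tau=T(x)+D$. The total time with $I>0$ before $\tau$ is at most $x+D$.

*Step 1: The two ends cancel.* The jobs arriving after $T(x)$ give $E[W(\tau)]\ge\lambda\int_0^DG$. At the start of the interval,

$$E[I(t)]\le E[(k-N^\infty(t))^+]\le\varepsilon k+\lambda G(t)+\sqrt k .$$

So $E\int_0^DI-E[W(\tau)]\le2\sqrt k\,D$. Let $U$ be the Lebesgue measure of the set of $s\le T(x)$ with $I(s+D)>h$. Then (1) gives

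$$\varepsilon kE[T(x)]\le2\sqrt k\,D+h(x+D)+kE[U].\tag{6}$$

We split $U$ according to whether $W(s)$ exceeds $K=k^2+kD$.

*Step 2: Times with $W(s)>K$.* For such $s$, we have $W(s+D)>k^2$. In the limited view, at any time with $I>0$, Markov's inequality gives $W>k^2$ with probability at most $M/k$. These times therefore contribute at most $(x+D)M/k$ to $E[U]$.

*Step 3: Times with $W(s)\le K$.* Count the jobs that arrive in $(s,s+D]$ and remain in the infinite-server queue at time $s+D$. This count is independent of the past at time $s$. It is Poisson with mean between $k-\sqrt k-1$ and $k$. If $I(s+D)>h$, the count is below $k-h$, which has probability at most $k^{-40}$.

It remains to bound the time spent with $W\le K$. Jensen's inequality gives

$$1-E[e^{-S/K}]\le1-e^{-1/K}\le\frac1K-\frac1{3K^2}.$$

So the drift of $e^{-W/K}$ satisfies

$$e^{-W/K}\Big(\frac{k-I}K-\lambda\big(1-E[e^{-S/K}]\big)\Big)\ge\frac k{3K^2}e^{-W/K}-\frac IK .$$

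The process $e^{-W/K}$ starts at its maximum value 1, and $\int_0^{T(x)}I\le kx$. Dynkin's formula therefore gives

$$E\int_0^{T(x)}e^{-W(s)/K}\,ds\le3Kx .$$

The expected time with $W\le K$ before $T(x)$ is thus at most $9Kx$. These times contribute at most $9Kx\,k^{-40}$ to $E[U]$.

Steps 2 and 3 give $kE[U]\le(M+1)(x+D)$. Substituting in (6) proves the lemma. ∎

### 5.7 Proofs of Theorems 3 and 2

*Proof of Theorem 3.* By (3), $Q=\varepsilon\lambda\int\bar F\,dq$. For any age $z<s_{\max}$, Lemma 3 gives

$$\varepsilon\lambda\int_{[z,\infty)}\bar F\,dq\le\varepsilon\lambda E\big[q([0,S));S>z\big]\le2h\bar F(z)(z+M+D).\tag{7}$$

For $z\ge s_{\max}$, the left side is zero.

Taking $z=0$ gives $Q=O(\sqrt k\log^{3/2}k)$. Next take $z=a$. We have $a\le D$ and $\bar F(a)=h/(k\,m(a))$, so (7) and Lemma 1 give $Q=O(\log^2k/m(a))$.

Finally take $z=b_k$. Since $\bar F(D+1)\le G(D)\le1/k$, we have $b_k\le D+1$. The right side of (7) is then $O(1/\sqrt{\log k})$. As $G\le M\bar F$, ages at least $b_k$ contribute $o(1)$ to both $\varepsilon\lambda\int\bar F\,dq$ and $\varepsilon\lambda\int G\,dq$. By Lemma 1, so do ages below $a$.

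Lemma 2 and (3) now give

$$\varepsilon\lambda\int_{[a,b_k)}G\,dq=\mu+o(1),\qquad Q=\varepsilon\lambda\int_{[a,b_k)}\frac Gm\,dq+o(1).$$

The two-sided bound follows. The last $o(1)$ is absorbed because $m\le M$. ∎

*Proof of Theorem 2.* First suppose $m_\infty<\infty$. Then $M<\infty$, and $a_k\to s_{\max}$. Along every sequence with $1-\rho_k\le k^{-2}$, Theorem 3 gives $R_k\to\mu/m_\infty$. This proves both limits.

Now suppose $m_\infty=\infty$, and fix $k$ large and $L>0$. When $I>0$, every job is in service. So $W$ is at most $kL$ plus the sum of $(\text{remaining size}-L)^+$ over the jobs in service. This sum has mean $\lambda E[((S-L)^+)^2]/2$. By (4),

$$\varepsilon E[W]\le\mu+\varepsilon kL+kE[((S-L)^+)^2]/2 .$$

Letting $\rho\to1$ and then $L\to\infty$ gives $\limsup_{\rho\to1}\varepsilon E[W_Q]\le\mu$. By (3) and Lemma 1,

$$\limsup_{\rho\to1}R_k\le k^{-18}+\frac\mu{\inf_{x\ge a_k}m(x)},$$

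which tends to 0 as $k\to\infty$. ∎

### 5.8 Proof of Theorem 4

Here $S=1$, and constants may depend on $\bar\beta$. Define

$$Q_p=\varepsilon\lambda\int_{[0,1)}(1-x)^p\,q(dx).$$

Then $Q_0=\varepsilon E[N_Q]$ and $Q_1=\varepsilon E[W_Q]$. We will show

$$Q_0\le C\sqrt k,\qquad Q_2\le C/\sqrt k,\qquad Q_1\ge c .$$

These bounds suffice, since $Q_0\ge Q_1^2/Q_2$ by Cauchy–Schwarz.

*Step 1: Time in the queue.* Consider the fresh system, and let $y=(1-\sigma)^+$. A tagged job of size 1 enters the queue only if $y>0$. Its remaining size while in the queue is at most $y$. Let $B=T(1)-1$ be its total time there.

Condition on the history $\mathcal F_\sigma$, with $\sigma<1$. For $t\ge\sigma$, put $Y(t)=k(t-\sigma)-(A(t)-A(\sigma))$. Then

$$\int_\sigma^tI=Y(t)+W(t)-W(\sigma).$$

The tagged job has finished once this integral exceeds $ky$. Set

$$\ell=(ky+W(\sigma)-\lambda/2)^++\sqrt k .$$

Let $s_1$ be the first time at which $Y\ge\ell$, and let $s_{i+1}$ be the first such time at or after $s_i+1$.

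Let $X_i$ be the sum of $s_i+1-t_j$ over the arrival times $t_j\in(s_i,s_i+1]$. It bounds the service those jobs have received by time $s_i+1$. Hence

$$Y(s_i+1)+W(s_i+1)\ge\ell+k-X_i .$$

So the tagged job has finished by $s_i+1$ if $X_i<\lambda/2+\sqrt k$. Given the past, $X_i$ has mean $\lambda/2$ and variance $\lambda/3$. By Chebyshev's inequality, each trial succeeds with probability at least $2/3$.

The process $Y$ has drift $\varepsilon k$ and no upward jumps, so it takes mean time $d/(\varepsilon k)$ to rise by $d$. In one time unit it falls by at most $\sqrt k$ in expectation. Thus $s_1-\sigma$ has mean $\ell/(\varepsilon k)$, and each $s_{i+1}-s_i$ has conditional mean at most $1+\sqrt k/(\varepsilon k)$. Summing over the trials,

$$\varepsilon kE[B\mid\mathcal F_\sigma]\le V:=\Big(\ell+\tfrac32(\varepsilon k+\sqrt k)\Big)\mathbf 1\{\sigma<1\}.$$

*Step 2: Bounding $Q_0$ and $Q_2$.* No job leaves before time 1. So on $\{\sigma<1\}$, $\sigma$ is the $k$th arrival time $t_k$. Since $\lambda t_k$ is Gamma with shape $k$, and $\lambda\le k$, we get $\|ky\|_4\le\sqrt{3k}$.

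On the same event,

$$W(\sigma)=ky+\sum_{j\le k}t_j\le ky+W^\infty(1),$$

where $W^\infty(1)$ has mean $\lambda/2$ and variance $\lambda/3$. Hence $\|V\|_2\le C\sqrt k$. It follows that

$$Q_0\le E[V]\le C\sqrt k,\qquad Q_2\le E[y^2V]\le\|y\|_4^2\,\|V\|_2\le C/\sqrt k .$$

*Step 3: Bounding $Q_1$.* Here $\mu=1/2$. By Lemma 2, there is an absolute constant $\beta_0>0$ such that $Q_1\ge1/8$ when $\beta\le\beta_0$ and $k$ is large.

Now let $\beta_0\le\beta\le\bar\beta$, and consider the stationary system. The process $W-W^\infty$ is nonnegative and has mean $E[W_Q]$. Its derivative is at least $N^\infty-k$. Therefore

$$E[W_Q]\ge E\Big[\Big(\int_{-1}^0N^\infty(t)\,dt-k\Big)^+\Big].$$

The integral equals $\sum_j(1-|t_j+1|)^+$, a Poisson sum with mean $\lambda\ge k-\bar\beta\sqrt k$ and variance $2\lambda/3$. By the central limit theorem, it exceeds $k+\sqrt k$ with probability bounded away from 0 for large $k$. So $E[W_Q]\ge c\sqrt k$, and $Q_1\ge c\beta_0$. ∎

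### 5.9 Proof of Proposition 1

Identities (1) and (4) do not depend on the unit of size. With two servers of speed 1, let long jobs be exponential with mean 1 and arrival rate $1.8\rho$. Let short jobs be exponential with mean $u<1$ and arrival rate $0.2\rho/u$.

At most one job is present when $I>0$, so $E[WI]\le E[I]=2\varepsilon$. By (4), $\varepsilon$ times the mean number of long jobs is at most

$$\varepsilon E[W]\le0.9+0.1u+\varepsilon .$$

Tag a short job, and let $T$ be its response time. Consider the event that the next two transitions are a long arrival and then the tagged job's completion. Its probability is

$$\frac{1.8\rho}{\lambda+1/u}\cdot\frac{1/u}{\lambda+1/u+1}=(1.25+o(1))\,u$$

as $\rho\to1$ and $u\to0$. On this event, $W(T)$ has mean 1. By (1),

$$2\varepsilon E[T]\le2u-(1.25+o(1))u .$$

By Little's law, $\varepsilon$ times the mean number of short jobs is at most $0.075+o(1)$. Hence $R_2\le0.975+o(1)$, and a small fixed $u$ proves the claim. ∎

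## 6 Comparison: FCFS and LCFS Orderings

The table lists heavy-traffic values of $(1-\rho)E[N]$. The FCFS column comes from [1] and holds for every WCFS model with finite $\mathrm{rem}_{\sup}$. The last column takes $\rho\to1$ and then $k\to\infty$, and follows from Theorems 2–4.

| Job size | FCFS ordering | M/G/1/LCFS | M/G/k/LCFS |
|---|---|---|---|
| Exponential | $1$ | $1$ | $1$ |
| Hyperexponential of [1] (means $\frac12$ and $\frac32$, equally likely) | $5/4$ | $1$ | $5/6$ |
| Erlang with $j$ phases | $(j+1)/(2j)$ | $1$ | $(j+1)/2$ |
| $P(S>x)=e^{-x^\gamma}$, $\gamma>1$ | $E[S_e]/E[S]$ | $1$ | $\sim\gamma E[S_e](\frac12\log k)^{1-1/\gamma}$ |
| Uniform on $(0,1)$ | $2/3$ | $1$ | $k^{1/4+o(1)}$ |
| Deterministic | $1/2$ | $1$ | $\Theta(\sqrt k)$ |

For the Weibull row, $m(x)\sim x^{1-\gamma}/\gamma$, and both $a_k$ and $b_k$ are asymptotic to $(\frac12\log k)^{1/\gamma}$. For the uniform row, $m$ is decreasing and $m(a_k)$ has order $(\log k/k)^{1/4}$.

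Splitting the server can also be as good as any scheduling rule. The proof of the lower bound in Theorem 1(a) does not use the service ordering, so the bound holds for every policy that has no information about sizes. If $m_\infty=\mathrm{rem}_{\sup}<\infty$, as for every hyperexponential distribution, Theorem 2 attains that bound. In this iterated limit, the M/G/k/LCFS is then optimal among all such policies.

## 7 Conclusion

The comparison theorem of [1] does not extend to every base ordering. Under LCFS, finite skip and work conservation guarantee a factor of $n$ in heavy traffic, and no smaller factor. In the M/G/k/LCFS, the heavy-traffic constant depends on the far tail of the job size distribution. It grows like $\sqrt k$ for deterministic sizes.

Several questions remain. We have not shown that $R_k$ converges as $\rho\to1$ for each fixed $k$, nor identified the constant in Theorem 4. It would also be interesting to know whether $\limsup_{\rho\to1}R_k\le C\sqrt k$ holds with one constant for all job size distributions.
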